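# A Short Proof that Temporal Revision Exceeds Temporal-1WL

Claude

*Autonomous unpublished manuscript*

## Abstract

The temporal Weisfeiler–Leman test (Temporal-1WL) is a standard yardstick for temporal graph networks. Chen et al. showed that their recurrent temporal revision graph network (RTRGN) is strictly more expressive than the Temporal-1WL class, in both isomorphism testing and link prediction. However, their proof needs a calculation on oscillating circulant graphs and a separate transfer between the two tasks. We give a short, direct proof from one observation: RTRGN can tell whether a node met the same partner twice, and Temporal-1WL cannot. The separating graphs have four nodes and four events, and one argument covers both tasks. The number of layers needed drops from three to two.

## 1 Introduction

Messages, purchases and payments are naturally recorded as timed events between nodes. Many networks for such data, including TGN [2] and PINT [3], embed a node by aggregating over its past events. Their ability to distinguish nodes is limited by Temporal-1WL [3].

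Chen et al. [1] introduced RTRGN, whose recursive aggregation marks the nodes already visited on the computation path. Their main theorem [1, Proposition 3] says that RTRGN is strictly more expressive than the Temporal-1WL class represented by PINT. To prove it, they simulate PINT, expand three levels of the recursion on two oscillating seven-node graphs, and transfer the conclusion from isomorphism testing to link prediction.

We propose to look one level earlier. When a node $u$ queries a neighbor $v$, the marked entries in the answer are exactly the past events between $u$ and $v$. Ordinary aggregation lacks this information, because it lists events without saying which of them share a partner. So it suffices to compare two rounds of pairings, one that keeps the partners and one that swaps them.

Our contributions are as follows:

- We prove the theorem in three short steps, using no auxiliary result of [1] or of any other work.
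- The proof applies to every injective RTRGN with at least two layers.
- As a by-product, we show that Time-then-IMP, which [1] also places in the Temporal-1WL class, lies outside it. We prove a corrected comparison for that model. The main proof does not depend on this part.

## 2 Preliminaries

### 2.1 Temporal Graphs

A temporal graph has finitely many nodes $u$, with attributes $x_u$, and finitely many attributed, undirected events $e_{uv,s}$ at times $s>0$. If node attributes vary, read $x_u$ as their history so far. We write $E(t)$ for the events with $s\le t$ and $E(t^-)$ for those with $s<t$. Double braces denote multisets.

The encoding $\Phi(e_{uv,s})\neq\mathbf 0$ records the attribute and time of an event. It may also record the current time and the interaction counts of each endpoint.

As in [1], all models share a base RNN. Its state starts at zero and is updated at each event time of $u$ by

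$$\mathbf h^0_u(t)=\mathsf{UPDATE}^0\Big(\mathbf h^0_u(t^-),\ \{\!\{(\mathbf h^0_v(t^-),\Phi(e_{uv,t}))\}\!\}\Big),$$

where the multiset ranges over the events of $u$ at time $t$. The attribute $x_u$ is concatenated to this state.

### 2.2 Temporal Neighbor Aggregation

An *$L$-layer baseline* starts from any function $\mathbf z^0_u(t)$ of $\mathbf h^0_u(t)$, computes

$$\mathbf z^k_u(t)=F^k\Big(\mathbf z^{k-1}_u(t),\ \{\!\{(\mathbf z^{k-1}_v(t),\Phi(e_{uv,s}))\mid e_{uv,s}\in E(t)\}\!\}\Big), \tag{1}$$

and outputs $\mathbf z^L_u(t)$. The functions $F^k$ are arbitrary and may depend on $t$.

PINT (without positional features, as in [1]) and the other injective message passing models, called IMP-TGNs, are baselines. So are $L$ rounds of Temporal-1WL: take $\mathbf z^0_u=x_u$, and let $F^k$ hash the node's color together with the multiset of neighbor colors, event times and event attributes.

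### 2.3 Expressiveness Measures

We use the notions of [1]. The *trace* of a node up to time $t$ is the family of its output embeddings at all times $t'\le t$.

**Definition 1** (Indistinguishability). Two temporal graphs are indistinguishable if some bijection between their nodes preserves traces. Two links $(u_1,v_1)$ and $(u_2,v_2)$ in one graph are indistinguishable if $u_1,u_2$ have equal traces and $v_1,v_2$ have equal traces.

**Definition 2** (Strict expressiveness). A model is strictly more expressive than another in the isomorphism test if it distinguishes every pair of graphs that the other does, and at least one more. For link prediction, replace graphs by links.

## 3 The Proposed Proof

### 3.1 Recurrent Temporal Revision

RTRGN [1] sets $\mathbf r^0_u(t,\mathcal S)=\mathbf 0$ and, for $k\ge1$,

$$\mathbf r^k_u(t,\mathcal S)=\mathsf{TR}^k\Big(\{\!\{\big(\mathbf r^{k-1}_v(t,\mathcal S\cup\{u\}),\,\Delta\mathbf h^{k-1}_v(t),\,\mathbf h^{k-1}_v(t),\,\Phi(e_{uv,s}),\,\mathbb 1[v\in\mathcal S]\big)\mid e_{uv,s}\in E(t^-)\}\!\}\Big), \tag{2}$$

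$$\mathbf m^k_u(t)=\mathsf{RMSG}^k\Big(\mathbf h^{k-1}_u(t),\ \mathbf r^k_u(t,\varnothing),\ \{\!\{(\mathbf h^{k-1}_v(t),\Phi(e_{uv,t}))\}\!\}\Big), \tag{3}$$

$$\mathbf h^k_u(t)=\mathsf{UPDATE}^k\big(\mathbf h^k_u(t^-),\ \mathbf m^k_u(t)\big). \tag{4}$$

Here $\mathbf h^k_u(t^-)$ is the stored state, initially zero, and $\Delta\mathbf h^k_v(t)=\mathbf h^k_v(t)-\mathbf h^k_v(t^-)$. The multiset in (3) ranges over the events of $u$ at time $t$. This notation covers the single event displayed in [1], the zero padding used there when no event occurs, and simultaneous events.

By the definition of RTRGN, the functions in (2)–(4) are injective. A $K$-layer RTRGN outputs $\mathbf h^K_u(t)$. We call a tuple in (2) *marked* if its last entry is 1.

### 3.2 Model Expressiveness

Our main statement is the theorem of Chen et al., with the depths made explicit. Complete proofs are in Appendix A.

**Proposition 1.** *Let $K\ge\max\{L,2\}$. Every $K$-layer RTRGN is strictly more expressive than every $L$-layer baseline, in both the temporal graph isomorphism test and temporal link prediction. Moreover, one fixed pair of graphs and one fixed pair of links are distinguished by every RTRGN with at least two layers, and by no baseline of any depth.*

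Every separation made by Temporal-1WL occurs after finitely many rounds. Proposition 1 therefore also gives strict containment when both classes are allowed arbitrary depth.

Containment holds because an injective RTRGN layer retains every input of (1). Strictness comes from the following graphs on the nodes $a,b,c,d$.

| | Events at time 1 | Events at time 2 |
|---|---|---|
| $G$ (keep partners) | $ab,\ cd$ | $ab,\ cd$ |
| $H$ (swap partners) | $ab,\ cd$ | $ad,\ bc$ |

A baseline sees one event per round at every node of either graph. RTRGN finds two marks in a neighbor's answer in $G$, and one in $H$. Table 1 compares this argument with the original.

**Table 1: The two proofs.**

| | Chen et al. [1] | This paper |
|---|---|---|
| Containment | Choose functions that simulate PINT | Invert any injective RTRGN |
| Separating graphs | 7 nodes, 14 events per snapshot | 4 nodes, 4 events in total |
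| Separation | Expand six families of tuples per graph | Count marks |
| Layers needed | 3 | 2 |
| Link prediction | Separate transfer principle | Same argument |

Working with individual nodes also removes a gap, since superiority in the isomorphism test does not transfer to link prediction for arbitrary models. A model that labels every node with the isomorphism type of the whole graph is perfect for the first task and distinguishes no links.

We next consider Time-then-IMP [1, 4], which aggregates whole pair histories. Let $P_{uv}(t)$ be the multiset of (time, attribute) pairs of the events between $u$ and $v$ in $E(t)$. With lossless sequence encoders, the model is $\mathbf y^0_u(t)=x_u$ and

$$\mathbf y^k_u(t)=F^k\Big(\mathbf y^{k-1}_u(t),\ \{\!\{(\mathbf y^{k-1}_v(t),P_{uv}(t))\mid v \text{ with } P_{uv}(t)\ne\varnothing\}\!\}\Big), \tag{5}$$

with $F^k$ injective.

**Proposition 2.** *(a) Up to time 2, one-layer Time-then-IMP distinguishes $G$ from $H$, while no baseline and no RTRGN does.*

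*(b) Let $K\ge\max\{L+1,3\}$, and compare traces up to a time at which no event occurs. Then every $K$-layer RTRGN is strictly more expressive than $L$-layer Time-then-IMP in both tasks.*

Part (a) shows that the equivalence of Time-then-IMP and Temporal-1WL asserted in [1, Proposition 2] fails for the test defined in [3]. It also shows that the condition on time in (b) cannot be dropped. The reason is that (2) reads only strictly earlier events.

## 4 Related Works

The model and the theorem are due to Chen et al. [1], whose proof is the only earlier one we know. Comparing injective networks with color refinement by induction on layers goes back to Xu et al. [5] and Morris et al. [6]. Souza et al. [3] carried this method over to temporal graphs. Our symmetry step is a case of the classical covering argument of Angluin [7].

You et al. [8] introduced root marking in static networks, and proved strictness by a simulation and a regular example. The closest source for our example is Egressy et al. [9]. They observe that message passing on multigraphs confuses parallel edges with edges from distinct neighbors, and that root marks detect cycles of length two and three. In the temporal setting, two triangles versus a hexagon serves as a separating example in [3] and in Sandfelder et al. [10].

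These ideas are therefore not ours. Our contribution is to apply the parallel-edge obstruction to the marks of RTRGN, which gives the short two-layer proof and Proposition 2.

## 5 Conclusion

We have reduced the expressiveness theorem for RTRGN to counting marks on four nodes. The advantage over Temporal-1WL appears at two layers, the first depth at which a mark can occur. As in [1], the results concern injective models with access to all past events.

## A Appendix: Proofs of the Expressiveness Results

We say that $X$ *determines* $Y$ if $Y$ is a function of $X$, with the same function for all nodes of all graphs at the given time.

### A.1 Proof of Proposition 1

**Step 1: RTRGN retains what a baseline computes.** Let $k\ge1$. By injectivity of (4) and (3), $\mathbf h^k_u(t)$ determines $\mathbf h^{k-1}_u(t)$, $\mathbf r^k_u(t,\varnothing)$, and the pairs $(\mathbf h^{k-1}_v(t),\Phi(e_{uv,t}))$ for the current events. By injectivity of (2), $\mathbf r^k_u(t,\varnothing)$ determines the corresponding pairs for all earlier events. Hence $\mathbf h^k_u(t)$ determines

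$$\mathbf h^{k-1}_u(t)\quad\text{and}\quad\{\!\{(\mathbf h^{k-1}_v(t),\Phi(e_{uv,s}))\mid e_{uv,s}\in E(t)\}\!\}.$$

Since $\mathbf h^0$ determines $\mathbf z^0$, induction on (1) shows that $\mathbf h^k_u(t)$ determines $\mathbf z^k_u(t)$. For $K\ge L$, the embedding $\mathbf h^K_u(t)$ determines $\mathbf h^L_u(t)$, and therefore $\mathbf z^L_u(t)$.

Thus equal RTRGN traces imply equal baseline traces. By Definition 1, RTRGN distinguishes every pair of graphs or links that the baseline does.

**Step 2: A baseline cannot see the pairings.** Fix one node attribute and one event attribute. An *$n$-round schedule* is a temporal graph with these attributes whose events form a perfect matching at each of the times $1,\dots,n$. The graphs $G$, $H$ and their disjoint union $G\sqcup H$ are two-round schedules.

Every node has exactly one event per round, so $\Phi(e_{uv,s})$ depends only on $s$ and the current time. By induction on rounds, $\mathbf h^0_u(t)$ is the same for all nodes of all $n$-round schedules. By induction on $k$ in (1), so is $\mathbf z^k_u(t)$. All these nodes therefore have the same baseline trace, at every depth.

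**Step 3: RTRGN can.** Let $K\ge2$. As in Step 1, $\mathbf h^K_u(3)$ determines $\mathbf r^2_u(3,\varnothing)$. By (2), this determines the multiset of values $\mathbf r^1_v(3,\{u\})$ over the events $e_{uv,s}$ of $u$.

Each such value determines its own number of marked tuples. That number is the number of events between $v$ and $u$, which is **2 in $G$ and 1 in $H$**. So no node of $G$ has the same embedding at time 3 as a node of $H$. The same count applies inside $G\sqcup H$.

Consequently, up to time 3, RTRGN distinguishes $G$ from $H$. In $G\sqcup H$, it also distinguishes the link $(a,b)$ of $G$ from the link $(a,b)$ of $H$. By Step 2, no baseline does either. $\square$

*Remark.* To evaluate only at event times, add the round $ab,cd$ at time 3 to both graphs. They remain schedules, and (2) at time 3 still reads only the first two rounds.

### A.2 Proof of Proposition 2

**Part (a).** At time 2, the multiset in (5) has one element at each node of $G$ and two at each node of $H$. So one injective layer distinguishes the graphs. Baselines fail by Step 2.

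For RTRGN at a time $t\le2$, the set $E(t^-)$ is either empty or the first matching. In the latter case, the recursion (2) moves back and forth along one edge and produces the marks $0,1,1,\dots$ from every root. All other inputs of (2)–(4) are values of $\Phi$, or come from states at a lower layer or an earlier time. Induction on time and then on layers shows that all nodes of $G$ and $H$ have the same trace up to time 2.

**Part (b), containment.** Let $E(t)=E(t^-)$, and put $Y^k_u=(\mathbf y^k_u(t'))_{t'\le t}$. We show by induction that $\mathbf h^{k+1}_u(t)$ determines $Y^k_u$. For $k=0$ this holds because $\mathbf h^1_u(t)$ determines $x_u$.

Let $k\ge1$. In $\mathbf r^{k+1}_u(t,\varnothing)$, the tuple of an event $e_{uv,s}$ contains $\mathbf h^k_v(t)$ and $\mathbf r^k_v(t,\{u\})$. The marked tuples of the latter give $P_{uv}(t)$. Each neighbor $v$ occurs $|P_{uv}(t)|$ times, so dividing multiplicities recovers

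$$\{\!\{(\mathbf h^k_v(t),P_{uv}(t))\mid v\text{ with }P_{uv}(t)\neq\varnothing\}\!\}.$$

We also recover $\mathbf h^k_u(t)$. By induction, we thus know $Y^{k-1}_u$ and the multiset of pairs $(Y^{k-1}_v,P_{uv}(t))$. Truncating the histories at any $t'\le t$ and dropping the empty ones gives the inputs of (5) at $t'$. This determines $Y^k_u$. Containment in both tasks follows as in Step 1.

**Part (b), strictness.** Take two three-round schedules on $\mathbb Z_2^3$ in which $x$ meets $x+g_i$ at time $i$. In $G'$ let $(g_1,g_2,g_3)=(100,010,110)$, and in $H'$ let it be $(100,010,001)$. Then $G'$ consists of two copies of $K_4$, and $H'$ is the cube.

No pair meets twice, so the history of a pair is just its single event. The induction of Step 2 therefore applies to (5), and all nodes have the same Time-then-IMP trace.

For $K\ge3$, inverting (2) twice shows that $\mathbf h^K_u(4)$ determines the multiset of values $\mathbf r^1_w(4,\{u,v\})$ over the walks $u,v,w$. Such a value has two marks exactly when $u,v,w$ form a triangle. Every node of $G'$ lies in a triangle, and no node of $H'$ does. So RTRGN distinguishes $G'$ from $H'$, and it distinguishes any link of $G'$ from any link of $H'$ in $G'\sqcup H'$. $\square$

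*Remark.* The description of $\Phi$ in [1] could also be read as including the number of events between $u$ and $v$. Under that reading, Proposition 1 holds with three layers in place of two, which is the depth used in [1]. Step 1 assumes nothing about $\Phi$, and $G',H'$ give strictness because all their pair counts equal one.
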